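\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Pathwise reweighting of the diffusion coefficient]
{Pathwise reweighting formula for finite changes of the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The likelihood ratio formula for linear responses is the derivative of Girsanov's formula.
Ni's divergence-kernel formula gives the response to the diffusion coefficient, and we ask whether it too has a finite version, although the path laws are now mutually singular.
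It does.
A scalar Volterra equation, solved forward along a path of one SDE, gives a weight that turns its marginal density exactly into that of another SDE.
The weight uses only the values of the coefficients on the path.
It works for bounded measurable drifts and uniformly elliptic H\"older diffusion matrices.
Its derivative is a linear response formula with no spatial derivatives of the coefficients and with variance at most linear in time.

The weight has finite variance when the diffusion matrix is increased by a factor less than two.
We prove that this factor is sharp for all unbiased pathwise estimators, even for a single observable and any finite number of paths.
We also prove that the weight can be made positive when bounds on the coefficients are known, and that no nonnegative weight works without such bounds.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

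This paper gives a pathwise expression for the ratio of the marginal densities of two SDEs with different diffusion coefficients.
Consider the It\^o SDEs in $\R^M$
\[
 dx_t=F_t(x_t)\,dt+\sigma_t(x_t)\,dB_t,
 \qquad
 d\tilde x_t=\tilde F_t(\tilde x_t)\,dt+\tilde\sigma_t(\tilde x_t)\,dB_t,
\]
with the same initial law.
Write $a=\sigma\sigma^T$ and $\tilde a=\tilde\sigma\tilde\sigma^T$, and let $h_t,\tilde h_t$ be the densities of $x_t,\tilde x_t$.
If $\tilde a=a$, then $\tilde h_T/h_T$ is the conditional expectation of Girsanov's weight.
If $\tilde a\ne a$, the quadratic variation tells the two path laws apart, and that weight does not exist.
Nevertheless, Ni \cite{DK} expressed the first-order change of $h_T$ through the coefficients and their derivatives along a path of $x$.
Can a finite change be expressed along the same path?

To state the answer, we need two explicit functions.
For $0<\tau=t-s\le1$ and $x,z\in\R^M$, let
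\[
 \xi=z-x,\qquad \rho=|\xi|/\sqrt\tau,\qquad A=a_t(z),\qquad
 \omega(\tau)=(2-\log\tau)^{-2},
\]
and define
\begin{equation}\label{e:g}
 g(s,x;t,z)=\frac{\exp\left(-\frac1{2\tau}\xi^TA^{-1}\xi-\omega(\tau)\rho^4\right)}
 {\sqrt{\det(2\pi\tau A)}},
 \qquad
 \theta=\frac{(\partial_s+L)g}{g}.
\end{equation}
Here $L$ is the generator of $x$, acting on the variable $x$ at time $s$.
Since $A$ is frozen at $(t,z)$, no coefficient is differentiated; $\theta$ is written out in \eqref{e:theta}.
Define $\tilde g,\tilde\theta$ from $(\tilde F,\tilde a)$ in the same way.
Subscripts mean evaluation on the path of $x$, for example $\tilde\theta_{s,t}=\tilde\theta(s,x_s;t,x_t)$.

\begin{theorem}[pathwise reweighting formula]\label{t:main}
Let $F,\tilde F$ be bounded and measurable, and let $a,\tilde a$ be bounded, uniformly elliptic and H\"older, as in Section~\ref{s:notation}.
For $s<t\le s+1$, let $W_{s,t}$ solve the forward equation
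\begin{equation}\label{e:W}
 W_{s,t}=R_{s,t}+\int_s^tW_{s,r}\,\tilde\theta_{r,t}R_{r,t}\,dr,
 \qquad
 R_{r,t}:=\frac{\tilde g_{r,t}}{g_{r,t}}\exp\left(-\int_r^t\theta_{q,t}\,dq\right).
\end{equation}
Let $W_T$ be the product of $W_{n,(n+1)\wedge T}$ over the integers $0\le n<T$.
Then $W_T$ is integrable, and
\[
 \frac{\tilde h_T(x_T)}{h_T(x_T)}=\E\left[W_T\,\middle|\,x_T\right].
\]
Moreover, suppose that $\tilde a\le\kappa a$ everywhere.
\begin{enumerate}
 \item[(a)] If $p\ge1$ and $\kappa(p-1)<p$, then $\E|W_T|^p\le C^{\lceil T\rceil}$.
 \item[(b)] If $\kappa<2$, then
 $\E W_T^2\le\exp\big(C\lceil T\rceil\,\|(\tilde F-F,\tilde a-a)\|^2\big)$.
\end{enumerate}
\end{theorem}

The norm in (b) is the sup norm on the drift plus the H\"older norm on the diffusion matrix, so (b) has the same form as the usual bound for Girsanov's weight.
The formula has no tuning parameter and does not depend on the bounds or the H\"older exponent of the coefficients.
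Its main consequences are:
\begin{enumerate}
 \item One set of paths gives unbiased averages for a whole family of drifts and diffusions.
 \item Its derivative is a linear response formula for the marginal density (Theorem~\ref{t:response}).
 Unlike the formula in \cite{DK}, it allows matrix noise and any initial law, and it uses no spatial derivatives of the coefficients.
 Its variance is $O(T)$ for large $T$, with no damping rate to choose.
 \item On the torus, the response of the stationary density is the conditional expectation of a stationary process with finite variance, so no decorrelation window is needed (Theorem~\ref{t:ergodic}).
 This holds even when the score $\nabla\log h$ exists nowhere.
 \item A path of an \emph{unknown} driftless autonomous diffusion, observed up to time $T$, gives an unbiased estimate of its law at time $\kappa T$, with finite variance if $\kappa<2$ (Corollary~\ref{t:predict}).
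\end{enumerate}

The weight differs from Girsanov's in two respects: its moments require an upper bound on $\tilde a$ in terms of $a$, and it can be negative.
We show that both restrictions apply to every pathwise formula, already for constant $a$ and $\tilde a$.
\begin{enumerate}
 \item If $\tilde a\le\frac p{p-1}a$ fails, then no unbiased pathwise estimator is bounded in $L^p$ over a ball of smooth drifts (Theorem~\ref{t:barrier}).
 This holds for every initial law, every nonconstant bounded observable, and any finite number of observed paths.
 \item If $\tilde a\ne a$, then no nonnegative pathwise weight works for all bounded drifts (Theorem~\ref{t:sign}).
 If bounds on the coefficients are given, a small change of $g$ makes $W_T$ positive (Proposition~\ref{t:positive}).
\end{enumerate}

\subsection{Literature review}

\subsubsection{Linear response and reweighting methods}

For perturbations of the drift, Girsanov's theorem gives a finite reweighting, and its derivative is the likelihood ratio method \cite{Glynn}.
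For perturbations of the diffusion, the likelihood ratio of the discretized path degenerates as the step goes to zero; see the appendix of \cite{DK} and the survey \cite{Survey}.

Several first-order formulas avoid this degeneration.
Malliavin weights \cite{FLLLT} use the Jacobian of the flow, and the path-kernel method \cite{PK} uses a damped tangent process.
The divergence-kernel method uses a damped covector whose conditional mean is the score.
Its score formula is proved in \cite{Score} for scalar noise and coefficients with four bounded derivatives.
Its linear response formula is derived in \cite{DK}, formally in continuous time, and is used to train generative models in \cite{DK,Gen}.
All of these differentiate the coefficients in space.

For finite changes, the usual remedy in statistics is to reparameterize so that the path moves with the parameter \cite{RS}.
The coefficients must then be evaluated along a new path.
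We know of no earlier exact weight for a general change of the diffusion matrix that leaves the path fixed, and of no earlier lower bound like Theorem~\ref{t:barrier}.

\subsubsection{Parametrix and guided bridges}

The proof of Theorem~\ref{t:main} combines two known ideas.
The first is Levi's parametrix method \cite{Friedman}, with the coefficient frozen at the terminal point as in \cite{BP}.
It gives stability of densities under H\"older perturbations \cite{KKM}, unbiased Monte Carlo estimators \cite{BK}, and, recently, exact samplers \cite{BJL}.
Those algorithms draw their own points and evaluate the coefficients there.
In our problem the points are supplied by another SDE, whose transition density is unknown.

The second idea removes that unknown density.
It comes from the likelihood ratios of guided bridges \cite{DH,SMZ}.
In particular, the analogue of our Lemma~\ref{t:onestep} for Lipschitz coefficients and a Gaussian $g$ follows from \cite[Theorem~1]{SMZ}, under the assumptions there.
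We add the quartic term in \eqref{e:g}.
It bounds the exponential in \eqref{e:W} by a deterministic constant, and this gives the sharp range of moments.

Theorem~\ref{t:ergodic} uses Nummelin's splitting \cite{Nummelin}, in the spirit of regenerative likelihood ratio estimators \cite{GL}.
The role of a priori bounds in Theorem~\ref{t:sign} parallels the results of Jacob and Thiery \cite{JT} on nonnegative unbiased estimators.

\subsection{Structure of paper}

Section~\ref{s:notation} fixes the class of coefficients.
Section~\ref{s:derive} proves Theorem~\ref{t:main} and then differentiates it.
Section~\ref{s:limits} proves the two impossibility results.
Section~\ref{s:examples} gives two examples.
Appendix~\ref{s:parametrix} proves the parametrix identity for our kernel.

\section{Notations and assumptions}\label{s:notation}

For symmetric matrices, $\le$ is the order of quadratic forms, $|A|$ is the operator norm, and $A:A'=\tr(AA')$.
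Thus $L=F\cdot\nabla+\frac12a:\nabla^2$.
Fix $\Lambda\ge1$ and $0<\beta\le1$, and set
\[
 [a]_\beta=\sup\frac{|a_s(x)-a_t(z)|}{(|t-s|^{1/2}+|z-x|)^\beta},
 \qquad
 \|(F,a)\|=\sup|F|+\sup|a|+[a]_\beta .
\]

\begin{assumption}
The pairs $(F,a)$ and $(\tilde F,\tilde a)$ belong to the convex class $\cC$ of Borel coefficients with
$|F|\le\Lambda$, $\Lambda^{-1}I\le a\le\Lambda I$, and $[a]_\beta\le\Lambda$.
\end{assumption}

For such coefficients the SDE has a weak solution, which is unique in law and Markov \cite[Chapter~7]{SV}.
We denote its filtration by $\cF_t$.
The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{e:bdg}
 \E|x_t-x_s|^6\le C(t-s)^3,\qquad 0\le t-s\le1.
\end{equation}
In Theorem~\ref{t:main} and Section~\ref{s:derive}, the constants $C$ depend only on $M,\Lambda,\beta$, and on $p,\kappa$ where these appear.
We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm and $\delta=\partial/\partial\gamma$ at $\gamma=0$.
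Equations between processes hold almost surely for each fixed time.

Let $m(\tau)=\omega(\tau)/\tau$.
For $0<\tau\le1$,
\begin{equation}\label{e:omega}
 \int_0^\tau m=\sqrt{\omega(\tau)}\le\tfrac12,\qquad
 0\le\omega'\le m,\qquad
 \tau\le\tau^{1/2}\le\tau^{\beta/2}\le C\omega(\tau).
\end{equation}
The logarithm in $\omega$ is chosen so that these hold for every $\beta$.

\section{Derivation of the reweighting formula}\label{s:derive}

We first show that a bounded weight turns the unknown transition density of $x$ into the known function $g$.
Then we use this weight to solve the parametrix equation of $\tilde x$ along the path of $x$.

\subsection{Preparations for the kernel}

Write $F=F_s(x)$, $a=a_s(x)$, and
\[
 u=A^{-1}\xi/\tau,\qquad v=4m\rho^2\xi .
\]
Differentiating \eqref{e:g} in $s$ and $x$ gives $\nabla\log g=u+v$ and
\begin{align*}
 \partial_s\log g&=-\tfrac12A:(uu^T-A^{-1}/\tau)+(\omega'-2m)\rho^4,\\
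 \nabla^2\log g&=-A^{-1}/\tau-\frac{4m}\tau\left(|\xi|^2I+2\xi\xi^T\right).
\end{align*}
Since $u^TAv=4m\rho^4$, we get
\begin{equation}\label{e:theta}
\begin{split}
 \theta={}&(\omega'+2m)\rho^4+\tfrac12v^Tav+v\cdot\big(F+(a-A)u\big)\\
 &+F\cdot u+\tfrac12(a-A):(uu^T-A^{-1}/\tau)
 -\frac{2m}\tau\left(|\xi|^2\tr a+2\xi^Ta\xi\right).
\end{split}
\end{equation}

\begin{lemma}[bounds on the kernel]\label{t:kernel}
There is $C_0=C_0(M,\Lambda,\beta)$ such that
\[
 g\le C\tau^{-M/2}e^{-\rho^2/(2\Lambda)},
 \qquad
 -C_0\,m(\tau)\le\theta\le C\,m(\tau)(1+\rho)^6 .
\]
If $r\uparrow t$ and $y_r\to y$, then the measures $g(r,y_r;t,z)\,dz$ converge weakly to the unit mass at $y$.
\end{lemma}

\begin{proof}
The bound on $g$ follows from ellipticity.
By the assumption and \eqref{e:omega},
\begin{equation}\label{e:sizes}
 |u|\le\Lambda\rho\tau^{-1/2},\qquad
 |v|=4\omega\rho^3\tau^{-1/2},\qquad
 |a-A|\le C\min\{1,\omega(1+\rho)\}.
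\end{equation}
Hence the second line of \eqref{e:theta} is at most $Cm(1+\rho)^3$ in absolute value.
The vector $w=F+(a-A)u$ satisfies $|w|^2\le Cm(1+\rho)^3$, and $|v|^2\le Cm\rho^6$.
This gives the upper bound on $\theta$.
Completing the square, $\frac12v^Tav+v\cdot w\ge-\frac\Lambda2|w|^2$.
Therefore
\[
 \theta\ge m\left(2\rho^4-C(1+\rho)^3\right)\ge-C_0m .
\]

For the last claim, substitute $z=y_r+\sqrt{t-r}\,z'$.
The density in $z'$ is at most $Ce^{-|z'|^2/(2\Lambda)}$ and converges pointwise to that of $N(0,a_t(y))$.
The claim follows by dominated convergence.
\end{proof}

\subsection{One-step formula}

For $s<t\le s+1$, Lemma~\ref{t:kernel} and \eqref{e:bdg} give
\begin{equation}\label{e:thetaL1}
 \E\int_s^t|\theta_{q,t}|\,dq\le C\sqrt{\omega(t-s)}.
\end{equation}
So we may define
\[
 D_{s,t}:=\exp\left(-\int_s^t\theta_{q,t}\,dq\right),
 \qquad 0<D_{s,t}\le e^{C_0/2}.
\]

\begin{lemma}[one-step formula]\label{t:onestep}
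For $s<t\le s+1$ and every Borel function $f\ge0$,
\[
 \E\left[D_{s,t}\,f(x_s,x_t)\,\middle|\,\cF_s\right]
 =\int g(s,x_s;t,z)f(x_s,z)\,dz .
\]
\end{lemma}

\begin{proof}
By the monotone class theorem, we may assume that $f=f(z)$ is bounded and continuous.
For fixed $z$ and $s\le r<t$, let
\[
 D^z_r=\exp\left(-\int_s^r\theta(q,x_q;t,z)\,dq\right)\le e^{C_0/2},
 \qquad \mu_r(dz)=g(r,x_r;t,z)\,dz .
\]
By It\^o's formula and the definition of $\theta$, the process $D^z_r\,g(r,x_r;t,z)$ is a local martingale.
It is bounded on compact subintervals of $[s,t)$, so it is a martingale.
Integrating in $z$,
\[
 \int g(s,x_s;t,z)f(z)\,dz=\E[Y_r\,|\,\cF_s],
 \qquad Y_r:=\int D^z_rf(z)\,\mu_r(dz).
\]
It remains to show that $Y_r\to D_{s,t}f(x_t)$ in $L^1$ as $r\uparrow t$.

Fix $r_0\in(s,t)$.
For each path, $z\mapsto D^z_{r_0}$ is bounded and continuous.
By Lemma~\ref{t:kernel},
\[
 \int D^z_{r_0}f(z)\,\mu_r(dz)\longrightarrow D^{x_t}_{r_0}f(x_t)
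\]
pointwise and boundedly, hence in $L^1$.
For $r>r_0$, we have $|D^z_r-D^z_{r_0}|\le C\int_{r_0}^r|\theta(q,x_q;t,z)|\,dq$.
For $q<r$,
\[
 \frac{|z-x_q|}{\sqrt{t-q}}\le\frac{|z-x_r|}{\sqrt{t-r}}+\frac{|x_r-x_q|}{\sqrt{r-q}}.
\]
The first term on the right has a bounded sixth moment under $\mu_r$, and the second has a bounded sixth moment under $\PP$.
Hence
\[
 \E\int|D^z_r-D^z_{r_0}|\,\mu_r(dz)\le C\int_{r_0}^tm(t-q)\,dq=C\sqrt{\omega(t-r_0)}.
\]
By \eqref{e:thetaL1}, the same bound holds for $\E|D_{s,t}-D^{x_t}_{r_0}|$.
Let $r\uparrow t$ and then $r_0\uparrow t$.
\end{proof}

Next we bound the coefficients of \eqref{e:W}.
Let $e=(\tilde F-F,\tilde a-a)$.
For $0\le\lambda\le1$, build $g^\lambda,\theta^\lambda$ from $(F,a)+\lambda e\in\cC$, and set
\[
 R^\lambda_{r,t}=D_{r,t}\,g^\lambda_{r,t}/g_{r,t},
 \qquad
 k^\lambda_{r,t}=\theta^\lambda_{r,t}R^\lambda_{r,t}.
\]
Then \eqref{e:W} reads $W_{s,t}=R^1_{s,t}+\int_s^tW_{s,r}k^1_{r,t}\,dr$.

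\begin{lemma}[one-step moments]\label{t:moments}
Let $p\ge1$, $\tilde a\le\kappa a$, and $\kappa(p-1)<p$.
For $j=0,1,2$,
\[
 \E\left[|\partial_\lambda^jR^\lambda_{r,t}|^p\,\middle|\,\cF_r\right]^{1/p}\le C\|e\|^j,
 \qquad
 \E\left[|\partial_\lambda^jk^\lambda_{r,t}|^p\,\middle|\,\cF_r\right]^{1/p}\le C\|e\|^j\,m(t-r).
\]
At $\lambda=0$, the first derivatives are linear in $e$, and their bounds hold for every direction $e$ of finite norm.
\end{lemma}

\begin{proof}
The vector $v$ and the quartic term in \eqref{e:g} do not depend on $\lambda$.
For $j=1,2$, the $j$-th derivatives in $\lambda$ of $F$, $a$ and $A^{-1}$ are at most $C\|e\|^j$.
Those of $u$ and $a-A$ satisfy \eqref{e:sizes} with the extra factor $C\|e\|^j$.
So \eqref{e:g} and \eqref{e:theta} give
\[
 |\partial_\lambda^j\log g^\lambda|\le C\|e\|^j(1+\rho)^2,
 \qquad
 |\partial_\lambda^j\theta^\lambda|\le C\|e\|^jm\,(1+\rho)^6 .
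\]
Thus, for $j=0,1,2$, both $|\partial_\lambda^jR^\lambda|$ and $|\partial_\lambda^jk^\lambda|/m$ are at most $C\|e\|^j(1+\rho)^{10}R^\lambda$.

Since $D^p\le CD$, Lemma~\ref{t:onestep} gives
\[
 \E\left[(1+\rho)^{10p}(R^\lambda_{r,t})^p\,\middle|\,\cF_r\right]
 \le C\int(1+\rho)^{10p}\,(g^\lambda)^pg^{1-p}\,dz .
\]
We may assume $\kappa\ge1$, so that $A^\lambda\le\kappa A$.
Then
\[
 p(A^\lambda)^{-1}-(p-1)A^{-1}\ge(p/\kappa-p+1)\Lambda^{-1}I>0 .
\]
The quartic factors in $(g^\lambda)^pg^{1-p}$ combine to $e^{-\omega\rho^4}\le1$.
So $(g^\lambda)^pg^{1-p}\le C\tau^{-M/2}e^{-\rho^2/C}$, and the integral is bounded.
At $\lambda=0$, this argument uses no property of $e$ except its norm.
\end{proof}

\subsection{Reweighting formula on any time interval}

\begin{lemma}[Volterra equation]\label{t:volterra}
Let $p\ge1$.
For $s<r<t\le s+1$, let $Q_t$ and $k_{r,t}$ be jointly measurable functionals of the path up to time $t$.
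Suppose that $\sup_t\|Q_t\|_p<\infty$ and $\E[|k_{r,t}|^p|\cF_r]^{1/p}\le C_1m(t-r)$.
Then
\[
 Y_t=Q_t+\int_s^tY_rk_{r,t}\,dr
\]
has a unique progressively measurable solution that is bounded in $L^p$.
It is the almost sure sum of the Picard series, and $\sup_t\|Y_t\|_p\le C\sup_t\|Q_t\|_p$, where $C$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Conditioning on $\cF_r$ gives $\|Y_rk_{r,t}\|_p\le C_1m(t-r)\|Y_r\|_p$.
Since $m$ is integrable, we can choose $K$ with $C_1\int_0^1e^{-K\tau}m(\tau)\,d\tau\le\frac12$.
By Minkowski's inequality, the integral operator has norm at most $\frac12$ for the norm $\sup_te^{-K(t-s)}\|Y_t\|_p$.
So the terms of the Picard series have summable norms, and all claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
First let both SDEs start from a point $x$ at time $s$, and let $s<t\le s+1$.
All bounds below are uniform in $(s,x)$.
Lemma~\ref{t:moments} always applies with $p=1$ and $\kappa=\Lambda^2$.
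So by Lemma~\ref{t:volterra}, $W_{s,t}$ exists and is bounded in $L^1$.
Under the hypothesis of (a), the same lemmas give $\|W_{s,t}\|_p\le C$.

For bounded Borel $f$, let
\[
 H_t(f)=\E[W_{s,t}f(x_t)],
 \qquad
 \tilde K_{r,t}f(y)=\int(\tilde\theta\tilde g)(r,y;t,z)f(z)\,dz .
\]
By Lemma~\ref{t:kernel}, $|\tilde K_{r,t}f|\le Cm(t-r)\sup|f|$.
Multiply \eqref{e:W} by $f(x_t)$ and take expectations.
Since $W_{s,r}$ is $\cF_r$-measurable, Lemma~\ref{t:onestep} gives
\begin{equation}\label{e:duhamel}
 H_t(f)=\int\tilde g(s,x;t,z)f(z)\,dz+\int_s^tH_r(\tilde K_{r,t}f)\,dr .
\end{equation}
By Lemma~\ref{t:parametrix}, the laws $\tilde H_t$ of $\tilde x_t$ satisfy the same equation.
Subtract the two equations and choose $K$ large, as in Lemma~\ref{t:volterra}.
The finite number $\sup_te^{-K(t-s)}\|H_t-\tilde H_t\|_{TV}$ is then at most half of itself, so it is zero.
Hence
\begin{equation}\label{e:block}
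 \E[W_{s,t}f(x_t)]=\E f(\tilde x_t).
\end{equation}
Equation \eqref{e:duhamel} also shows that $\tilde H_t$ vanishes on Lebesgue null sets.
So every SDE in $\cC$ has marginal densities at positive times, and they are positive almost everywhere by Lemma~\ref{t:onestep}.

Since $\partial_rD_{r,t}=\theta_{r,t}D_{r,t}$, we have
\begin{equation}\label{e:one}
 1=R^0_{s,t}+\int_s^tk^0_{r,t}\,dr .
\end{equation}
So $W_{s,t}-1$ solves the Volterra equation with kernel $k^1$ and source
\[
 Q_t=R^1_{s,t}-R^0_{s,t}+\int_s^t(k^1_{r,t}-k^0_{r,t})\,dr .
\]
If $\kappa<2$, Lemma~\ref{t:moments} with $j=1$ gives $\|Q_t\|_2\le C\|e\|$.
Since $\E W_{s,t}=1$ by \eqref{e:block},
\[
 \E W_{s,t}^2=1+\|W_{s,t}-1\|_2^2\le1+C\|e\|^2 .
\]

Finally, each factor of $W_T$ depends only on the path in its own time interval.
Apply the Markov property to the factors, from the last to the first.
The moment bounds multiply, which proves (a), (b) and integrability.
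In the same way, \eqref{e:block} gives $\E[W_Tf(x_T)]=\E f(\tilde x_T)$ for all bounded Borel $f$, which is the formula.
\end{proof}

\subsection{Linear responses of marginal and stationary densities}

Let $(F^\gamma,a^\gamma)\in\cC$ equal $(F,a)$ at $\gamma=0$ and be differentiable there in the norm $\|\cdot\|$.
The initial law is fixed.
By \eqref{e:g},
\[
 \delta\log g=\tfrac12\,\delta A:(\tau uu^T-A^{-1}),
\]
and $\delta\theta$ is obtained from \eqref{e:theta} in the same way.
Both use only the values of $F,a,\delta F,\delta a$ at the two points.

\begin{theorem}[linear response formula]\label{t:response}
For $s<t\le s+1$, let $\zeta_{s,t}$ solve
\begin{equation}\label{e:zeta}
 \zeta_{s,t}=D_{s,t}\,\delta\log g_{s,t}
 +\int_s^tD_{r,t}\Big(\delta\theta_{r,t}
 +\theta_{r,t}\big(\delta\log g_{r,t}+\zeta_{s,r}\big)\Big)\,dr ,
\end{equation}
and let $\zeta_T=\sum_{0\le n<T}\zeta_{n,(n+1)\wedge T}$.
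Then $h^\gamma_T/h_T$ is differentiable at $\gamma=0$ in $L^p(h_T)$ for every $1\le p<\infty$, and
\[
 \delta\log h^\gamma_T(x_T)=\E[\zeta_T\,|\,x_T],
 \qquad
 \E\zeta_T^2\le C\lceil T\rceil\,\|(\delta F,\delta a)\|^2 .
\]
\end{theorem}

\begin{proof}
Start again from a point at time $s$.
For a direction $e$, let a dot denote $\partial_\lambda$ at $\lambda=0$, and let $\zeta[e]$ solve
\[
 \zeta_t[e]=\dot R_{s,t}+\int_s^t\dot k_{r,t}\,dr+\int_s^t\zeta_r[e]\,k^0_{r,t}\,dr .
\]
For $e=(\delta F,\delta a)$ this is \eqref{e:zeta}.
By Lemmas~\ref{t:moments} and~\ref{t:volterra}, $\zeta[e]$ is linear in $e$, and $\|\zeta_t[e]\|_p\le C\|e\|$.

Now take $e=(F^\gamma-F,a^\gamma-a)$, and let $W^\gamma$ be the corresponding weight.
Since $a^\gamma\le(1+\Lambda\|e\|)a$, Lemma~\ref{t:moments} applies for any given $p$ once $\gamma$ is small.
By \eqref{e:one}, $W^\gamma_{s,t}-1-\zeta_t[e]$ solves the Volterra equation with kernel $k^1$ and source
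\[
 (R^1-R^0-\dot R)_{s,t}+\int_s^t(k^1-k^0-\dot k)_{r,t}\,dr
 +\int_s^t\zeta_r[e]\,(k^1-k^0)_{r,t}\,dr .
\]
By Taylor's formula and Lemma~\ref{t:moments}, its $L^p$ norm is at most $C\|e\|^2$.
Since $e=\gamma(\delta F,\delta a)+o(\gamma)$, we get
\begin{equation}\label{e:expand}
 \|W^\gamma_{s,t}-1-\gamma\zeta_{s,t}\|_p=o(\gamma),
\end{equation}
uniformly in the starting point.
As $p$ is arbitrary, H\"older's inequality gives $W^\gamma_T=1+\gamma\zeta_T+o(\gamma)$ in every $L^p$.
Conditioning on $x_T$ proves the formula.

Since $\E[W^\gamma_{s,t}|\cF_s]=1$, we have $\E[\zeta_{s,t}|\cF_s]=0$.
So the terms of $\zeta_T$ are orthogonal, which proves the variance bound.
\end{proof}

Now let the coefficients be autonomous and $\mathbb Z^M$-periodic.
We view $x_t$ as a process on the torus, with its increments taken in $\R^M$.
For $\eta>0$, define
\[
 \chi_n=1-\eta\,\frac{D_{n,n+1}}{g_{n,n+1}}\,
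 \mathbf 1\left\{x_{n+1}-x_n\in[-\tfrac12,\tfrac12)^M\right\}.
\]
On the event in the indicator, $g_{n,n+1}$ is bounded below.
So we can fix $\eta=\eta(M,\Lambda,\beta)>0$ such that $0\le\chi_n\le1$.

\begin{theorem}[ergodic linear response formula]\label{t:ergodic}
For each $\gamma$ there is a unique stationary density $h^\gamma$ on the torus, and it is differentiable at $\gamma=0$ in $L^1$.
Along a two-sided stationary path at $\gamma=0$, the recursion
\[
 S_{n+1}=\chi_nS_n+\zeta_{n,n+1}
\]
has a stationary solution such that
\[
 \delta\log h^\gamma(x_n)=\E[S_n\,|\,x_n],
 \qquad \E S_n^2\le C\|(\delta F,\delta a)\|^2 .
\]
For any initial value $S_0$ and any bounded Borel $\Phi$, almost surely,
\[
 \delta\int\Phi\,h^\gamma=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}S_n\Phi(x_n).
\]
\end{theorem}

\begin{proof}
Let $P^\gamma$ be the time-one Markov operator on the torus, let $\Pi f=\int f$, and let $P'=P^0-\eta\Pi$.
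By Lemma~\ref{t:onestep},
\[
 \E[\chi_nf(x_{n+1})\,|\,\cF_n]=P'f(x_n).
\]
So $P'$ is a nonnegative kernel of mass $1-\eta$.
This is Doeblin's condition, and the same argument gives it for every $\gamma$.
Hence $h^\gamma$ exists and is unique, and the stationary sequence of unit pieces of the path is ergodic.

Let operators act on densities from the right.
Since $(h^\gamma-h)\Pi=0$, we have $h^\gamma-h=h^\gamma(P^\gamma-P^0)+(h^\gamma-h)P'$.
Therefore
\[
 h^\gamma-h=h^\gamma(P^\gamma-P^0)\sum_{j\ge0}(P')^j .
\]
By \eqref{e:expand}, $P^\gamma$ is differentiable in the operator norm on bounded functions, with $\delta Pf(x)=\E[\zeta_{0,1}f(x_1)|x_0=x]$.
So $\delta h=h\,\delta P\sum_j(P')^j$ in $L^1$.

Define
\[
 S_n=\sum_{j\ge0}\zeta_{n-j-1,n-j}\,\chi_{n-j}\cdots\chi_{n-1}.
\]
Since $\E[\chi_n^2|\cF_n]\le1-\eta$, the $j$-th term has $L^2$ norm at most $C\|(\delta F,\delta a)\|(1-\eta)^{j/2}$.
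So the series converges and solves the recursion.
Successive conditioning gives
\[
 \E[S_nf(x_n)]=\sum_{j\ge0}\int h\,\delta P(P')^jf=\int f\,\delta h ,
\]
which is the formula for $\delta\log h^\gamma$.
Birkhoff's theorem gives the time average.
Any other solution differs from this one by a multiple of $\chi_0\cdots\chi_{n-1}$.
This product is nonincreasing and has mean $(1-\eta)^n$, so it tends to zero almost surely.
\end{proof}

\subsection{Discussions}

Let $\mathcal T$ be the divergence-kernel expression of \cite{DK}, in a setting where that formula holds.
Then $\E[\mathcal T-\zeta_T|x_T]=0$.
So $W^\gamma_T+\gamma(\mathcal T-\zeta_T)$ is also an exact weight, and its derivative is $\mathcal T$.
In this sense the divergence-kernel formula is itself the derivative of a reweighting formula.

Our formulas cost more to evaluate than the divergence-kernel formula.
They store the path over one unit of time, and a direct quadrature is quadratic in the number of steps in that unit.
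We have not tracked the dependence of the constants on $M$ or studied the discretization error, so we make no claim of efficiency in high dimensions.
Unbounded drifts, such as that of Lorenz~96, are not covered.
We do not know whether a finite reweighting can be done with finite-dimensional memory.

\section{Limits of pathwise formulas}\label{s:limits}

For the two theorems of this section, $a$ and $\tilde a$ are constant positive definite matrices and $F=0$.
We observe independent paths of $x$ on $[0,T]$, and the target drift $\tilde F$ varies.
Let $y$ denote the target process with zero drift, which is a Brownian motion with covariance $\tilde a$.
The common initial law is arbitrary and fixed.

\begin{definition}
A family of random variables $Z(\tilde F)$ is \emph{pathwise} if, for any two drifts, $Z(\tilde F)=Z(\tilde F')$ almost surely on the event that $\tilde F$ and $\tilde F'$ agree in a space-time neighborhood of the graphs of all observed paths.
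\end{definition}

A pathwise family may use all derivatives of the drift along the paths, backward processes, and additional randomness.
The weight $W_T$ is pathwise, and so is $W_T\Phi(x_T)$.

\subsection{The factor two is sharp}

For $l\ge0$, let $\mathcal U_l$ be the set of smooth compactly supported drifts on $(0,T)\times\R^M$ whose $C^l$ norm is at most one.
If $\tilde a<\frac p{p-1}a$ and $\Phi$ is bounded, Theorem~\ref{t:main} gives an unbiased estimator of $\E\Phi(\tilde x_T)$ from one path that is bounded in $L^p$ over $\mathcal U_l$.
The converse holds, apart from the boundary case.

\begin{theorem}[necessity of the moment condition]\label{t:barrier}
Fix $1<p<\infty$, integers $n\ge1$ and $l\ge0$, and a bounded Borel function $\Phi$ that is not almost everywhere constant.
Suppose that a pathwise family based on $n$ paths satisfies
\[
 \E Z(\tilde F)=\E\Phi(\tilde x_T)\quad\text{for all }\tilde F\in\mathcal U_l,
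 \qquad
 \sup_{\tilde F\in\mathcal U_l}\|Z(\tilde F)\|_p<\infty .
\]
Then $\tilde a\le\frac p{p-1}a$.
\end{theorem}

The proof places $N$ small bumps of drift along a fast straight line.
Their joint effect on the target decays at a rate set by $\tilde a$.
An estimator detects this effect only when the observed paths visit every bump, and that probability decays at a rate set by $a$.

\begin{proof}
Suppose that the conclusion fails.
Then there is a vector $w$ such that $\tilde c=\frac12w^T\tilde a^{-1}w$ and $c=\frac12w^Ta^{-1}w$ satisfy $\tilde c<(1-1/p)c$.
Choose integers $J>N>n$ with
\begin{equation}\label{e:gap}
 (N-1)\tilde c<(1-N/J)(1-1/p)(N-n)c .
\end{equation}
This inequality is unchanged when $w$ is rescaled.

\emph{Step 1: the bumps.}
Let $U(t,z)=\E[\Phi(y_T)|y_t=z]$.
It is smooth for $t<T$ and tends to $\Phi$ almost everywhere as $t\uparrow T$.
So there is $(t_*,z_*)$ with $0<t_*<T$ and $w_N:=\nabla U(t_*,z_*)\ne0$.
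Shrink $w$ so that $w_N\cdot\nabla U(t_*,z_*+Nw)>0$, and set $w_i=w$ for $i<N$.

Let $\tau$ be small; the constants below do not depend on $\tau$.
For $1\le i\le N$, let $V_i$ be the closed space-time ball of radius $\tau^2$ around $o_i=(t_*+i\tau,\,z_*+iw)$.
These balls occupy disjoint time intervals.
Fix a smooth nonzero function $\varphi\ge0$ supported in the unit ball of $\R^{1+M}$, and let
\[
 b_i=\tau^{2l+1}\varphi\left(\frac{\,\cdot\,-o_i}{\tau^2}\right)w_i .
\]
For small $\tau$, the drift $\lambda\sum_{i\in S}b_i$ is in $\mathcal U_l$ for all $|\lambda|\le1$ and $S\subset\{1,\dots,N\}$.
Define
\[
 \Delta(\lambda)=\sum_S(-1)^{N-|S|}Z\Big(\lambda\sum_{i\in S}b_i\Big),
 \qquad f(\lambda)=\E\Delta(\lambda).
\]

\emph{Step 2: an upper bound on $f$.}
If all observed paths miss some $V_i$, then the terms of $\Delta$ cancel in pairs $S$, $S\cup\{i\}$.
So $\Delta$ vanishes almost surely outside the event $G$ that every $V_i$ is visited.

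The process $w^Ta^{-1}x_t$ is a Brownian motion with variance $2c$ per unit time.
To pass from $V_i$ to $V_{i+j}$, it must gain $2cj-O(\tau^2)$ within time $j\tau+2\tau^2$.
By the exponential maximal inequality, this has probability at most
\[
 \exp\left(-\frac{(2cj-O(\tau^2))^2}{4c(j\tau+2\tau^2)}\right)\le Ce^{-c/\tau}.
\]
On $G$, assign each ball to a path that visits it.
There are $n^N$ assignments, and each requires at least $N-n$ such passages in total.
The strong Markov property at the first visits and the independence of the paths give $\PP(G)\le Ce^{-(N-n)c/\tau}$.
By H\"older's inequality,
\begin{equation}\label{e:upper}
 \sup_{|\lambda|\le1}|f(\lambda)|\le C\exp\big(-(1-1/p)(N-n)c/\tau\big).
\end{equation}

\emph{Step 3: a lower bound on $f^{(N)}(0)$.}
Let $X_i=\int_0^Tb_i(t,y_t)^T\tilde a^{-1}dy_t$, and let $\langle X_i\rangle$ be its quadratic variation.
The estimator is unbiased and the bumps act at disjoint times, so Girsanov's theorem gives
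\[
 f(\lambda)=\E\left[\Phi(y_T)\prod_{i=1}^N
 \left(e^{\lambda X_i-\lambda^2\langle X_i\rangle/2}-1\right)\right].
\]
Since $\langle X_i\rangle\le C$, we have $\|f\|_{C^J[-1,1]}\le C$.
Also, $f^{(N)}(0)=N!\,\E[\Phi(y_T)X_1\cdots X_N]$.

Let $q(t,z;t',z')$ be the Gaussian transition density of $y$.
Set $U_{N+1}=U$.
For times $t$ before $V_i$, define
\[
 U_i(t,z)=\int_{V_i}q(t,z;t',z')\,(b_i\cdot\nabla U_{i+1})(t',z')\,dt'dz' .
\]
During the time interval of $V_i$, the process $U_{i+1}(t,y_t)$ is a martingale with differential $\nabla U_{i+1}\cdot dy_t$.
So It\^o's isometry and downward induction on $i$ give
\[
 \E\left[\Phi(y_T)X_i\cdots X_N\,\middle|\,y_r,\ r\le t\right]=U_i(t,y_t)
\]
for $t$ before $V_i$.
Let $q_t$ be the density of $y_t$.
Expanding $\E U_1(0,y_0)$, we get
\begin{multline*}
 \frac{f^{(N)}(0)}{N!}=\int_{V_1\times\dots\times V_N}q_{t_1}(z_1)
 \prod_{i=1}^{N-1}\Big(b_i(t_i,z_i)\cdot\nabla_{z_i}q(t_i,z_i;t_{i+1},z_{i+1})\Big)\\
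 \times(b_N\cdot\nabla U)(t_N,z_N)\prod_{i=1}^Ndt_i\,dz_i .
\end{multline*}
On this domain, $q_{t_1}(z_1)$ and $w_N\cdot\nabla U(t_N,z_N)$ are bounded below by positive constants.
Moreover, $t_{i+1}-t_i=\tau+O(\tau^2)$ and $z_{i+1}-z_i=w+O(\tau^2)$.
So, for small $\tau$,
\[
 w\cdot\nabla_{z_i}q=\frac{w^T\tilde a^{-1}(z_{i+1}-z_i)}{t_{i+1}-t_i}\,q\ge e^{-\tilde c/\tau}.
\]
All factors are nonnegative, and the integral of each bump is a constant times a power of $\tau$.
Hence
\begin{equation}\label{e:lower}
 f^{(N)}(0)\ge\tau^C\exp\big(-(N-1)\tilde c/\tau\big).
\end{equation}

\emph{Step 4: conclusion.}
The Landau--Kolmogorov interpolation inequality on $[-1,1]$ states that
\[
 |f^{(N)}(0)|\le C_{N,J}\,\|f\|_{C^0}^{1-N/J}\,\|f\|_{C^J}^{N/J}.
\]
Insert \eqref{e:upper} and \eqref{e:lower}, and let $\tau\to0$.
The result contradicts \eqref{e:gap}.
\end{proof}

For weights, the boundary case can fail as well.
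Take $x_0=0$, $a=I$, $\tilde a=\frac p{p-1}I$, and zero drifts.
Then Jensen's inequality gives $\E|W_T|^p\ge\int\tilde h_T^ph_T^{1-p}=\infty$ for any exact weight.
This simple argument uses the tails of the density ratio.
Theorem~\ref{t:barrier} does not, since all bumps lie in a bounded set and the initial law is arbitrary.

\subsection{The sign of the weight}

\begin{proposition}[positive weight under known bounds]\label{t:positive}
In the setting of Theorem~\ref{t:main}, multiply $g$ and $\tilde g$ by $\exp(-C_0\sqrt{\omega(\tau)})$, and define $\theta,\tilde\theta$ from the new kernels.
Then Theorem~\ref{t:main} still holds, and $W_T>0$ almost surely.
\end{proposition}

\begin{proof}
By \eqref{e:omega}, the change adds $C_0m$ to $\theta$ and $\tilde\theta$, so both become nonnegative.
The new factor is at most one, tends to one as $\tau\to0$, and does not depend on $x$, $z$ or $\lambda$.
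So Lemma~\ref{t:kernel} and the proofs based on it still apply.
Every term of the Picard series for \eqref{e:W} is now nonnegative, and the first is positive.
\end{proof}

The constant $C_0$ depends on the bound $\Lambda$.
Some dependence of this kind is necessary.

\begin{theorem}[no nonnegative weight without bounds]\label{t:sign}
Let $\tilde a\ne a$.
There is no pathwise family $W(\tilde F)\ge0$, based on one path, such that $\E[W(\tilde F)\Phi(x_T)]=\E\Phi(\tilde x_T)$ for all bounded Borel $\Phi$ and all bounded Borel drifts $\tilde F$.
\end{theorem}

\begin{proof}
Suppose that there is one.
Fix times $0<t_1<\dots<t_N=T$ and compact boxes $A_1,\dots,A_N$ with sides parallel to the axes.
We claim that
\begin{equation}\label{e:boxes}
 \E\left[W(0);\ x_{t_i}\in A_i\text{ for all }i\right]
 \le\PP\left(y_{t_i}\in A_i\text{ for all }i\right).
\end{equation}

For small $\eps$, define a drift $\tilde F^\eps$ that acts only during the intervals $[t_i,t_i+\eps]$, $i<N$.
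During such an interval, its $j$-th component is $\eps^{-2}$ if the $j$-th coordinate is above the range of $A_i$.
It is $-\eps^{-2}$ if the coordinate is below that range, and zero otherwise.
Let $G_\eps$ be the event that $x$ stays in the interior of $A_i$ during $[t_i,t_i+\eps]$ for all $i<N$.
On $G_\eps$ we have $W(\tilde F^\eps)=W(0)$.
Since the weight is nonnegative,
\begin{equation}\label{e:eps}
 \E[W(0);\ G_\eps,\ x_T\in A_N]\le\E[W(\tilde F^\eps);\ x_T\in A_N]
 =\PP(\tilde x^\eps_T\in A_N).
\end{equation}
The boundaries of the boxes have probability zero, so the left side increases to the left side of \eqref{e:boxes} as $\eps\downarrow0$.

For the right side, write $\tilde x^\eps=y+\int\tilde F^\eps dt$, where the law of $y$ does not depend on $\eps$.
Consider a path $y$ that avoids $\partial A_i$ at time $t_i$ for every $i$ and misses at least one box.
Let $A_i$ be the first box missed, and let $\eps$ be small, depending only on $y$.
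Then no drift acts before $t_i$, so $\tilde x^\eps_{t_i}=y_{t_i}\notin A_i$.
If $i<N$, some coordinate of $y$ is outside the range of $A_i$ throughout $[t_i,t_i+\eps]$, say above it.
The same coordinate of $\tilde x^\eps$ then gains $1/\eps$ during this interval.
From then on it stays above all the boxes, since it receives only nonnegative drift there.
In both cases, $\tilde x^\eps_T\notin A_N$.
So the upper limit of the right side of \eqref{e:eps} is at most the right side of \eqref{e:boxes}, and the claim follows.

Both sides of \eqref{e:boxes} define absolutely continuous measures on $\R^{MN}$, so the inequality extends from boxes to Borel sets.
By the monotone class theorem, $\E[W(0);\,x\in\Gamma]\le\PP(y\in\Gamma)$ for every Borel set $\Gamma$ of paths.
Let $\Gamma$ be the set of paths whose dyadic quadratic variation on $[0,T]$ is $Ta$.
Then the left side is $\E W(0)=1$ and the right side is $0$, a contradiction.
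\end{proof}

\section{Examples}\label{s:examples}

\subsection{A density with a linear response but no score}

On the circle, let $F=0$, and let $a>0$ be H\"older and nowhere differentiable.
Let $a^\gamma=a+\gamma\,\delta a$, with $\delta a$ H\"older.
The stationary density is proportional to $1/a^\gamma$, so
\[
 \delta\log h^\gamma=-\frac{\delta a}a+\int\frac{\delta a}a\,h .
\]
Theorem~\ref{t:ergodic} represents this response by a pathwise quantity with finite variance.
The score $\nabla\log h$ exists nowhere, so there is no score for a covector process to represent.

\subsection{Predicting an unknown diffusion}

The values $a_t(x_t)$ can be read from the path.
Since \eqref{e:W} uses no other information about $a$, we can apply it without knowing the SDE.

\begin{corollary}[unbiased prediction]\label{t:predict}
For each $T,\kappa>0$ there is a Borel function $w_\kappa$ on $C([0,T];\R^M)$ with the following property.
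For every bounded, uniformly elliptic, H\"older matrix field $a=\sigma\sigma^T$, every solution of $dx_t=\sigma(x_t)\,dB_t$, and every bounded Borel $\Phi$,
\[
 \E\Phi(x_{\kappa T})=\E\left[w_\kappa(x|_{[0,T]})\,\Phi(x_T)\right].
\]
The estimator on the right has finite variance if $\kappa<2$.
\end{corollary}

\begin{proof}
The process $x_{\kappa t}$ solves the SDE with $\tilde F=0$ and $\tilde a=\kappa a$.
Apply Theorem~\ref{t:main}, with $\Lambda$ large enough for both SDEs.
By the Picard series, $W_T$ is a Borel function of $(x_t,a(x_t))_{t\le T}$, and this function depends only on $M$, $T$ and $\kappa$.
The quadratic sums of $x$ on the grid of mesh $2^{-j}$ approximate $\int_0^ta(x_r)\,dr$ with mean square error $O(2^{-j})$.
So they converge almost surely for all dyadic $t$.
Differentiating the limit expresses the continuous function $t\mapsto a(x_t)$ as a Borel function of the path, by a rule that does not depend on $a$.
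\end{proof}

This resembles the Good--Toulmin estimator \cite{GT}, which predicts the number of new species in a larger sample.
That estimator also has signed weights, and it also becomes unstable beyond twice the observed size.

\appendix

\section{Parametrix method}\label{s:parametrix}

The following identity is classical for a Gaussian kernel \cite{Friedman,BP}.
We include the proof for the kernel \eqref{e:g}.

\begin{lemma}[parametrix identity]\label{t:parametrix}
Let $\tilde x_s=x$ and $s<t\le s+1$.
For every bounded Borel $f$,
\[
 \E f(\tilde x_t)=\int\tilde g(s,x;t,z)f(z)\,dz
 +\int_s^t\E\big[\tilde K_{r,t}f(\tilde x_r)\big]\,dr .
\]
\end{lemma}

\begin{proof}
Both sides are integrals of $f$ against finite signed measures, so we may take $f$ continuous.
Let $U(r,y)=\int\tilde g(r,y;t,z)f(z)\,dz$.
For $r$ bounded away from $t$, the derivatives of $\tilde g$ in $(r,y)$ are bounded by a polynomial in $|z-y|$ times a Gaussian.
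So $U$ is $C^{1,2}$ there, with bounded derivatives, and $(\partial_r+\tilde L)U=\tilde K_{r,t}f$.
For $t'<t$, It\^o's formula gives
\[
 \E U(t',\tilde x_{t'})=U(s,x)+\int_s^{t'}\E\big[\tilde K_{r,t}f(\tilde x_r)\big]\,dr .
\]
Let $t'\uparrow t$.
By Lemma~\ref{t:kernel}, $U(t',\tilde x_{t'})\to f(\tilde x_t)$ boundedly, and the integrand is bounded by the integrable function $Cm(t-r)\sup|f|$.
\end{proof}

\end{document}
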